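\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\tomita}{\mathtt{TTT}}
\newcommand{\partomita}{\mathtt{ParTTT}}
\newcommand{\cand}{\mathtt{cand}}
\newcommand{\fini}{\mathtt{fini}}
\SetKwFor{ForPar}{for}{do in parallel}{end}

\title{A Short Analysis of Shared-Memory\\ Parallel Maximal Clique Enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximal Clique Enumeration (MCE) asks for all cliques of a graph that cannot be enlarged. Das, Sanei-Mehri, and Tirthapura showed that their parallel algorithm $\partomita$ solves MCE with $O(3^{n/3})$ work and $O(M\log n)$ depth, where $n$ is the number of vertices and $M$ is the size of a maximum clique. Their proof imports the solution of a recurrence from Tomita, Tanaka, and Takahashi. We give a self-contained proof that replaces this recurrence by a count: at most $3^{(n-s)/3}$ recursive calls have a sub-problem with exactly $s$ vertices. The work is then $3^{n/3}$ times a convergent series. As in the sequential result, cliques are reported in a shared, tree-like form, since no algorithm can write them all out separately within this bound.
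\end{abstract}

\section{Introduction}
\label{sec:intro}

A clique in a graph is a set of pairwise adjacent vertices, and it is \emph{maximal} if no further vertex is adjacent to all of its members. Maximal Clique Enumeration (MCE) is the task of reporting every maximal clique. A graph on $n$ vertices has at most $3^{n/3}$ of them, and the complete multipartite graph with parts of size three attains this number~\cite{MM65}. Tomita, Tanaka, and Takahashi~\cite{TTT06} proved that a backtracking algorithm with pivoting, called $\tomita$ below, runs in time $O(3^{n/3})$. Das, Sanei-Mehri, and Tirthapura~\cite{DST20} designed a shared-memory version, $\partomita$. Their main result~\cite[Lemma~2 and Corollary~1]{DST20} is that it has work $O(3^{n/3})$ and depth $O(M\log n)$, where $M$ is the size of a maximum clique.

The delicate point is that the work bound has no polynomial factor. A call on $s$ vertices does about $s^2$ work, and for some $k$ it makes $k$ calls on at most $s-k$ vertices each. This leads to the recurrence
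\[
T(s)\le \max_{k}\, k\,T(s-k)+O(s^2).
\]
The hypothesis $T(s)\le C\,3^{s/3}$ does not survive induction, because at $k=3$ it leaves no room for the quadratic term. Multiplying the number of calls by the largest cost of a call loses a factor of order $n^2$. Tomita et al.~\cite[Theorem~3]{TTT06} therefore prove a stronger bound of the form $C\,3^{s/3}-Q(s)$. The quadratic $Q$ is fitted to the case $k=3$. The constant $C$ must then be chosen so that the corrected bound is monotone and the induction also closes for every other $k$. The proof in~\cite{DST20} cites this theorem.

\subsection{Our Contributions}

The algorithm and its bounds are those of~\cite{DST20}. Our contribution is a shorter proof.

\medskip
\noindent\textbf{Counting Calls by Size:} The familiar induction that bounds the number of maximal cliques by $3^{n/3}$ counts the calls with no vertices left. We observe that the same induction, stopped at $s$ vertices instead of none, bounds the number of calls with exactly $s$ vertices left by $3^{(n-s)/3}$ (Lemma~\ref{lem:count}). The total work is therefore at most a constant times
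\[
3^{n/3}\sum_{s\ge0}(s+1)^2\,3^{-s/3}=O(3^{n/3}).
\]
Costs never enter the induction. There is thus no correction polynomial, no constant to tune, and no separate treatment of $k=3$.

\medskip
\noindent\textbf{Self-Contained Analysis:} We prove correctness, the work bound, and the depth bound of $\partomita$ (Theorem~\ref{thm:main}) without quoting any result about cliques. The only outside tools are parallel prefix sums and, for the running time on $P$ processors, Brent's theorem. The bounds are deterministic and hold for every way of breaking ties between pivots. They use the cost model and the shared output form of Section~\ref{sec:prelims}. We do not revisit the per-vertex variant or the dynamic algorithms of~\cite{DST20}.

\medskip
\noindent\textbf{Roadmap.} Section~\ref{sec:related} traces the ideas we use, and Section~\ref{sec:prelims} fixes notation and the model. Section~\ref{sec:algo} contains the algorithm and the proof, and Section~\ref{sec:conclude} concludes.

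\section{Related Work}
\label{sec:related}

\noindent\textbf{Sequential MCE:} Backtracking with pivots goes back to Bron and Kerbosch~\cite{BK73}. The fact that a call with $k$ children loses at least $k$ vertices in each child is from Tomita et al.~\cite[Lemma~2]{TTT06}; we repeat its one-line proof. Their solution of the recurrence is reused as a black box by Eppstein, L\"offler, and Strash~\cite[Lemma~5]{ELS10} for sparse graphs, and by Jain and Seshadhri~\cite[Theorem~5.1]{JS20} for clique counting. Naud\'e~\cite{N16} showed that the $O(3^{n/3})$ bound persists when the search for a pivot is stopped early under suitable conditions; we rely here on the account in~\cite{SAS18}. Kobayashi and Kurita~\cite{KK26} recently showed that the running time of $\tomita$ is not polynomial in the combined size of the input and output.

\medskip
\noindent\textbf{Counting Maximal Cliques:} Our induction is modeled on the short proofs of the Moon--Moser bound by Wood~\cite{W11} and Vatter~\cite{V11}. Wood also credits a similar proof to Kratsch. Clinch et al.~\cite[Section~6.1]{CGMW26} apply the Moon--Moser bound along the pivoting recursion for approximate counting, with running times stated up to polynomial factors.

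The closest antecedent of our treatment of the work is due to Eppstein~\cite[proof of Theorem~2]{E03}. For a different algorithm, which lists maximal independent sets, he remarks without a calculation that overhead polynomial in the size of the current sub-problem is dominated by the lower levels of the recursion. Lemma~\ref{lem:count} makes this principle exact for pivoting. Summing a recursion tree by sub-problem size is itself a textbook device, as in the proof of the master theorem~\cite{CLRS}. We have not seen it used to replace the recurrence of~\cite{TTT06}.

\medskip
\noindent\textbf{Parallel MCE:} The parallel pivot selection and the unrolling of the backtracking loop in Section~\ref{sec:algo} are due to Das et al.~\cite{DST20}, who also survey earlier parallel algorithms. Besta et al.~\cite{B+21} give work and depth bounds in terms of degeneracy, building on the analysis in~\cite{ELS10}.

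\section{Preliminaries}
\label{sec:prelims}

Throughout, $G=(V,E)$ is a simple undirected graph with $n\ge2$ vertices, and $M$ is the size of a maximum clique. We write $\Gamma(v)$ for the set of neighbors of $v$, so $v\notin\Gamma(v)$. We use the inequality
\begin{equation}
\label{eq:k}
k\le 3^{k/3}\qquad\text{for all integers } k\ge0.
\end{equation}
Indeed, $k^3\le3^k$ holds for $k\le3$, and $(k+1)^3/k^3\le 64/27<3$ for $k\ge3$.

\medskip
\noindent\textbf{Sequential Algorithm $\tomita$:} A call of $\tomita$ holds a clique $K$ and splits the common neighbors of $K$ into two sets. The vertices of $\cand$ may still be added to $K$, while those of $\fini$ are dealt with by other calls. The call picks a \emph{pivot} $u\in\cand\cup\fini$ with as many neighbors in $\cand$ as possible. It then tries the vertices of $\cand\setminus\Gamma(u)$ one at a time, moving each to $\fini$ once it has been tried.

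\medskip
\noindent\textbf{Parallel Cost Model:} As in~\cite{DST20}, we use the work-depth model on a shared memory with concurrent access. Operations on vertex names, counters, and pointers have unit cost. \emph{Work} counts all operations, and \emph{depth} is the length of a longest chain of dependent ones. We need two standard facts.
\begin{itemize}
\item On an array of length $\ell\ge1$, a balanced binary tree computes the maximum or all prefix sums with $O(\ell)$ work and $O(\log(\ell+1))$ depth~\cite{J92}. The same bounds cover starting a parallel loop over the array, and \emph{filtering} it, that is, packing the entries that pass a constant-time test into a new array.
\item Brent's theorem~\cite{B74}: a computation with work $W$ and depth $D$ can be scheduled on $P$ processors in at most $W/P+D$ steps. As usual, the assignment of operations to processors is not charged.
\end{itemize}

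\noindent\textbf{Input and Output:} We test adjacency in an adjacency matrix, which can be built from an array of edges with $O(n^2)$ work and $O(\log n)$ depth. Each call keeps its own $\cand$ and $\fini$ as arrays. The clique $K$ is a linked list that is never modified: $K\cup\{q\}$ is one new cell, holding $q$ and a pointer to $K$. To output a clique is to report the pointer to its list.

This corresponds to the tree-like output of~\cite{TTT06}, which~\cite{DST20} inherits along with the work bound. Some such convention is necessary, because the maximal cliques of the complete multipartite graph with parts of size three have total size $(n/3)\,3^{n/3}$. If separate copies are wanted, traversing the lists adds the total size of the cliques to the work and $O(M)$ to the depth.

\section{Parallel MCE on a Static Graph}
\label{sec:algo}

We first describe $\partomita$, bound the cost of one call, and check correctness. We then count the calls and add up their costs.

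\subsection{Algorithm $\partomita$}

Algorithm~\ref{algo:partomita} is started with $K=\emptyset$, $\cand=V$, and $\fini=\emptyset$. It makes the same calls as $\tomita$, but computes the arguments of each call directly, so that sibling calls need not wait for one another.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\partomita(K,\cand,\fini)$, from~\cite{DST20}}
\label{algo:partomita}
\lIf{$\cand\cup\fini=\emptyset$}{output $K$ and \Return}
$u\gets$ a vertex of $\cand\cup\fini$ maximizing $|\cand\cap\Gamma(u)|$\;
$q_1,\dots,q_k\gets$ the vertices of $\cand\setminus\Gamma(u)$\;
\ForPar{$i=1,\dots,k$}{
  $\cand_i\gets(\cand\setminus\{q_1,\dots,q_{i-1}\})\cap\Gamma(q_i)$\;
  $\fini_i\gets(\fini\cup\{q_1,\dots,q_{i-1}\})\cap\Gamma(q_i)$\;
  $\partomita(K\cup\{q_i\},\cand_i,\fini_i)$\;
}
\end{algorithm}

The calls form a rooted tree. The \emph{size} of a call is $|\cand\cup\fini|$, so the root has size $n$. The arguments of the $i$th child satisfy
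\begin{equation}
\label{eq:child}
\cand_i\cup\fini_i=(\cand\cup\fini)\cap\Gamma(q_i).
\end{equation}
By induction from the root, $K$ is always a clique, and $\cand$ and $\fini$ partition the set of vertices adjacent to all of $K$. Each child adds a vertex to $K$, so a path from the root contains at most $M+1$ calls.

\begin{lemma}
\label{lem:call}
Apart from its recursive calls, a call of size $s$ takes $O((s+1)^2)$ work and $O(\log n)$ depth.
\end{lemma}

\begin{proof}
A call of size $0$ reports one pointer. Let $s\ge1$. To find the pivot, compute $|\cand\cap\Gamma(w)|$ as a sum of matrix entries for all $w\in\cand\cup\fini$ in parallel, and take a maximum. Filter $\cand$ to obtain $q_1,\dots,q_k$, and record the index $j$ beside the entry of $q_j$ in $\cand$. Whether an entry of $\cand$ or $\fini$ belongs to $\cand_i$, or to $\fini_i$, is now a constant-time test. These arrays are therefore obtained by filtering, for all $i$ in parallel, and $K\cup\{q_i\}$ costs one cell. Altogether there are $O(s)$ array operations, each on at most $s$ entries, in a constant number of parallel rounds.
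\end{proof}

The proof of correctness is the standard one~\cite{BK73,TTT06}, included for completeness.

\begin{lemma}
\label{lem:correct}
$\partomita$ outputs every maximal clique of $G$ exactly once, and nothing else.
\end{lemma}

\begin{proof}
A clique that is output has no common neighbor, so it is maximal. Conversely, fix a maximal clique $C$, and say that a call \emph{admits} $C$ if $K\subseteq C\subseteq K\cup\cand$. The root admits $C$, as does any call that outputs $C$. If a call admits $C$, so does its parent.

Consider a call that admits $C$. If its size is $0$, it outputs $C$. Otherwise $C$ contains some $q_i$: if it did not, then $C\subseteq K\cup(\cand\cap\Gamma(u))\subseteq\Gamma(u)$, and $u$ would extend $C$. Since $C$ is a clique, the $i$th child admits $C$ if and only if $q_i\in C$ and $q_1,\dots,q_{i-1}\notin C$. This holds for exactly one $i$. Hence the calls that admit $C$ form a single path from the root, and only the last of them outputs $C$.
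\end{proof}

\subsection{Work and Depth}

The next lemma takes the place of the recurrence.

\begin{lemma}
\label{lem:count}
For every integer $s\ge0$, the subtree rooted at a call of size $t$ contains at most $3^{(t-s)/3}$ calls of size $s$.
\end{lemma}

\begin{proof}
Let the call have $k\ge0$ children. Each $q_i$ was eligible to be the pivot, so
\[
|\cand\setminus\Gamma(q_i)|\ \ge\ |\cand\setminus\Gamma(u)|\ =\ k .
\]
By~\eqref{eq:child}, every child has size at most $t-k$. In particular, sizes strictly decrease down the tree, so the count is $0$ if $t<s$ and $1$ if $t=s$. If $t>s$, the call itself is not counted, and induction on $t$ together with~\eqref{eq:k} bounds the count by
\[
k\cdot3^{(t-k-s)/3}\ \le\ 3^{(t-s)/3}.\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Lemma~2]{DST20}}]
\label{thm:main}
Let $G$ have $n\ge2$ vertices and maximum clique size $M$. In the model and output form of Section~\ref{sec:prelims}, $\partomita$ enumerates the maximal cliques of $G$, each exactly once, with $O(3^{n/3})$ work and $O(M\log n)$ depth.
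\end{theorem}

\begin{proof}
Correctness is Lemma~\ref{lem:correct}. By Lemma~\ref{lem:count}, applied to the root, at most $3^{(n-s)/3}$ calls have size $s$. By Lemma~\ref{lem:call}, the work is at most a constant times
\[
\sum_{s=0}^{n}(s+1)^2\,3^{(n-s)/3}\ \le\ 3^{n/3}\sum_{s=0}^{\infty}\frac{(s+1)^2}{3^{s/3}}\ =\ O(3^{n/3}),
\]
since the series converges. Sibling calls run in parallel, a path from the root has at most $M+1$ calls, and each adds $O(\log n)$ depth. The depth is thus $O(M\log n)$. Building the adjacency matrix fits within both bounds.
\end{proof}

The running time on $P$ processors follows as in~\cite[Corollary~1]{DST20}.\footnote{In the arXiv version, the statement of that corollary has $P$ and $M\log n$ interchanged in the time bound. We state the bound that its proof arrives at.}

\begin{corollary}
\label{cor:main}
In the setting of Theorem~\ref{thm:main}, $\partomita$ runs on $P$ processors in time $O(3^{n/3}/P+M\log n)$. If $P=O(3^{n/3}/(M\log n))$, this is $O(3^{n/3}/P)$, and the product of processors and time is optimal in the worst case over $n$-vertex graphs.
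\end{corollary}

\begin{proof}
Apply Brent's theorem to Theorem~\ref{thm:main}. For optimality, take the complete multipartite graph with $\lfloor n/3\rfloor$ parts of size three, and add at most two isolated vertices. It has at least $3^{\lfloor n/3\rfloor}$ maximal cliques, and each must be reported.
\end{proof}

\noindent\textbf{Other Data Structures:} The matrix serves only for adjacency tests. If these are instead look-ups in hashed neighborhoods, charged at unit cost as in~\cite{DST20}, the proof is unchanged. More generally, Lemma~\ref{lem:count} concerns only the tree of calls. The work is therefore $O(3^{n/3})$ for any implementation in which a call of size $s$ costs at most $f(s)$, for a fixed function $f$ with $\sum_s f(s)\,3^{-s/3}<\infty$. Since $\tomita$ has the same tree, this also reproves the sequential bound of~\cite{TTT06}.

\section{Conclusion}
\label{sec:conclude}

We derived the work bound of $\partomita$ from one count: at most $3^{(n-s)/3}$ calls have size $s$. At $s=0$ this is the bound $3^{n/3}$ on the number of maximal cliques, and the general case takes no longer to prove. The count also explains why no polynomial factor appears. As the size of a call grows, its cost grows only polynomially, while the bound on the number of such calls falls exponentially.

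\end{document}
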